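# How Deep Must the Trees of Provably Robust AdaBoost Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably Robust AdaBoost (PRAdaBoost) converges as long as some tree keeps beating random guessing under the adversarial 0/1 loss. We ask how deep the trees must be for such a tree always to exist on robustly separable data in $\mathbb R^d$. Without an adversary, the answer is Breiman's classical depth $d$. We prove that under $L_\infty$ perturbations it is exactly $2d-2$, for every $d\ge2$, and that a second transition occurs at $2d$. On $n$ examples, the worst-case advantage over random guessing is zero up to depth $2d-3$. It is $\exp(-n^{\Theta(1)})$ at depths $2d-2$ and $2d-1$, and $\Theta(1/n)$ at each fixed depth from $2d$ on. Below the first threshold, PRAdaBoost can stay at adversarial risk $1/2$ forever, however its trees are chosen. With arbitrarily little label noise, the same can happen at every fixed depth. Hence the consistency theorem for AdaBoost with fixed-size trees does not extend to PRAdaBoost.

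## 1. Introduction

Computing the exact adversarial loss of a tree ensemble is NP-hard (Kantchelian et al., 2016). Provably robust boosting therefore lets the adversary attack each tree separately and minimizes the resulting upper bound (Andriushchenko & Hein, 2019). Guo et al. (2022) built PRAdaBoost on this *tree-wise relaxation*. They proved exponential convergence provided that every tree has an *edge*, that is, a weighted adversarial error below $1/2$. They left consistency as future work.

For ordinary AdaBoost, an edge is guaranteed once the trees are large enough. Trees with $d+1$ leaves span all functions on a finite subset of $\mathbb R^d$ (Breiman, 2004), and they make AdaBoost with early stopping universally consistent (Bartlett & Traskin, 2007). To our knowledge, the corresponding size has not been studied for robust boosting. This work determines it, as summarized in Table 1.

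*Table 1. Worst case over separable samples of size $n$, for fixed $d\ge2$ and depth $k$. The last column counts the rounds until the objective of PRAdaBoost falls below $1/n$.*

| Depth | Edge, no adversary | Adversarial edge | Rounds |
|---|---|---|---|
| $k<d$ | $0$ | $0$ | $\infty$ |
| $d\le k\le 2d-3$ | $\Theta(1/n)$ | $0$ | $\infty$ |
| $k=2d-2,\ 2d-1$ | $\Theta(1/n)$ | $\exp(-n^{\Theta(1)})$ | $\exp(n^{\Theta(1)})$ |
| $k\ge2d$ | $\Theta(1/n)$ | $\Theta(1/n)$ | $O(n^2\log n)$ |

Our contributions are the following.

- We show that an adversarial edge is guaranteed if and only if depth $2d-2$ is allowed. Measured in leaves, Breiman's $d+1$ becomes exactly $2d-1$.
- We show that a polynomial edge is guaranteed if and only if depth $2d$ is allowed. This remains true however small the perturbation is relative to the distance between the classes.
- We prove that PRAdaBoost with optimal base trees is consistent on all bounded, separated distributions exactly when $k\ge2d-2$. Under label noise, no fixed depth suffices.

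Section 2 fixes notation, Section 3 studies the edge, and Section 4 treats the algorithm. Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

Let $d\ge2$, $\epsilon>0$ and $\mathcal N_\epsilon(x)=\{z:\|z-x\|_\infty\le\epsilon\}$. A sample $S_n=\{(x_i,y_i)\}_{i=1}^n$ in $\mathbb R^d\times\{-1,1\}$, with repetitions allowed, is *separable* if oppositely labeled points are at $L_\infty$ distance greater than $2\epsilon$. This is exactly the condition for some classifier to have zero adversarial error. By rescaling, a construction for one value of $\epsilon$ serves for all values.

A tree has tests "feature $j$ is at most $\eta$" and leaf labels $\pm1$. A *depth-$k$ tree* has depth at most $k$. We identify each leaf with its cell and ignore empty cells. One of the $2d$ directions $\pm e_j$ is *free* for a leaf if the leaf is unbounded in that direction. Each test removes at most one free direction, so

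$$\text{every leaf of a depth-}k\text{ tree has at least }2d-k\text{ free directions.}\tag{1}$$

For a tree $h$, put
$$\mu_h(x,y)=\min_{z\in\mathcal N_\epsilon(x)}y\,h(z)\in\{-1,1\}.$$
We say that $h$ *certifies* $(x,y)$ if $\mu_h(x,y)=1$. The *edge* of $h$ under a probability vector $w$ is
$$\gamma_w(h)=\tfrac12\sum_iw_i\,\mu_h(x_i,y_i),$$
so its weighted adversarial error is $\frac12-\gamma_w(h)$. The *adversarial risk* of a classifier is the probability that it misclassifies some point of $\mathcal N_\epsilon(x)$.

PRAdaBoost minimizes
$$L_T=\frac1n\sum_{i=1}^n\exp\Big(-\sum_{t=1}^T\alpha_t\,\mu_{h_t}(x_i,y_i)\Big).$$
In round $t$, it weights the examples in proportion to the summands of $L_{t-1}$ and receives a tree $h_t$ of edge $\gamma_t$. It stops if $\gamma_t<0$, and otherwise sets $\alpha_t=\frac12\ln\frac{1+2\gamma_t}{1-2\gamma_t}$. The output is $\operatorname{sign}(\sum_t\alpha_th_t)$, with ties given a fixed label. If $\gamma_t=1/2$, it returns $h_t$ and we set $L_t=0$. Guo et al. (2022, Theorem 4.1 and its proof) showed that

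$$\text{adversarial training error}\ \le\ L_T\ \le\ \exp\Big(-2\sum_{t=1}^T\gamma_t^2\Big).\tag{2}$$

## 3. The Adversarial Edge of Bounded-Depth Trees

The edge that can be guaranteed in Eqn. (2) is
$$\Gamma_k(n)=\inf_{S_n\text{ separable}}\ \inf_w\ \max_{h\text{ of depth }k}\gamma_w(h).$$
Constant trees show that $\Gamma_k(n)\ge0$. Our main result is the following trichotomy.

**Theorem 3.1.** *Fix $d\ge2$ and $k\ge1$.*

*(a) If $k\ge2d$, then $\frac1{2n}\le\Gamma_k(n)\le\frac{2^{k-1}}n$.*

*(b) If $k\in\{2d-2,2d-1\}$, then $2^{-n-1}\le\Gamma_k(n)\le\exp(-\Omega(n^{1/d}))$. The upper bound persists if the classes must be at distance at least $A\epsilon$, for any fixed $A$.*

*(c) If $k\le2d-3$, then $\Gamma_k(n)=0$ for all $n\ge n_0$, where $n_0=2^{O(d)}$.*

The lower bounds in (a) and (b) use trees with at most $2d+1$ and $2d-1$ leaves, respectively. A tree with $k+1$ leaves has depth at most $k$, so these are also the exact thresholds for the number of leaves.

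The three regimes reflect the number of free directions in Eqn. (1).

- **No free direction.** A leaf can enclose the perturbation cube of any chosen example.
- **One or two free directions.** A leaf can still isolate the example that minimizes the sum of the first two features. However, the decision boundary of a nonconstant tree now runs to infinity. We arrange that the cubes it cuts cancel all but an exponentially small part of any gain.
- **Three free directions.** We construct a finite arrangement in which certifying any example forces a leaf into a cube of the opposite label. Nearly touching pairs of cubes then spread this loss through the sample.

Appendix A gives the lower bounds and part (a). Appendices B and C give the two main constructions.

### Comparisons with previous work

Breiman (2004) obtained depth $d$ from the fact that the indicator of a box is a signed sum of $2^d$ orthant indicators. Applied to a small box around the heaviest example, this gives an ordinary edge of at least $2^{-d-1}/n$. Parity on $\{0,1\}^d$ has ordinary edge zero below depth $d$.

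The same identity, applied to boxes around the positive cubes, shows that every separable sample has an *exactly* robust ensemble of depth-$d$ trees. The additional $d-2$ levels in Theorem 3.1 are therefore entirely the price of the tree-wise relaxation.

Abernethy et al. (2021), like Guo et al. (2022), take robust weak learning as a hypothesis. Alon et al. (2021) and da Cunha et al. (2026) bound ordinary edges of simple classes through discrepancy. Appendix B borrows this viewpoint, although discrepancy alone cannot push the edge below order $1/n$ once $k\ge d$. Moshkovitz et al. (2021) bound the size of a single tree on separated data. Mirman et al. (2022) prove limits of interval certification for neural networks.

## 4. Convergence and Consistency of PRAdaBoost

Theorem 3.1 concerns worst-case weights, which a run of the algorithm might never visit. The same thresholds nevertheless govern actual runs. We first count the rounds until $L_T<1/n$, the level at which the objective guarantees zero adversarial training error.

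**Theorem 4.1.** *Run PRAdaBoost with depth-$k$ trees on a separable sample of size $n$.*

*(a) If each $h_t$ maximizes the edge, then $L_T<1/n$ as soon as $T>2n^2\ln n$ when $k\ge2d$, and as soon as $T>2\cdot4^n\ln n$ when $k\ge2d-2$.*

*(b) If $k\le2d-1$, there are samples on which $L_T<1/n$ requires $T\ge\exp(\Omega(n^{1/d}))$, however the trees are chosen. If $k\le2d-3$, there are samples on which it never holds.*

We next draw $S_n$ i.i.d. from a distribution $\mathcal D$. Call $\mathcal D$ *separated* if the supports of its classes are at distance greater than $2\epsilon$. We say that PRAdaBoost *stalls* on $\mathcal D$ if, with probability $1-e^{-\Omega(n)}$, its output has adversarial risk exactly $1/2$ for every $T$ and every choice of trees from the base class.

**Theorem 4.2.** *Consider PRAdaBoost with depth-$k$ trees.*

*(a) Let $k\ge2d-2$, let each $h_t$ maximize the edge, and let $T=\lceil n^a\rceil$ with $0<a<1$. On every separated distribution with bounded support, the adversarial risk tends to zero in probability.*

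*(b) If $k\le2d-3$, then PRAdaBoost stalls on some separated distribution with finite support.*

Once the labels are noisy, no finite threshold exists.

**Theorem 4.3.** *For all $d\ge2$, $k\ge1$ and $\nu\in(0,1/2)$, PRAdaBoost with depth-$k$ trees stalls on a finitely supported distribution on which a halfspace has adversarial risk $\nu$. The distribution is obtained from a separated one by flipping each label with probability $\nu$.*

Appendix D proves these three theorems. The negative results cover every way of growing the trees, including the greedy FPRDT of Guo et al. (2022) under a depth limit. The positive results assume optimal trees, and we do not claim them for greedy ones.

### Comparisons with previous work

Theorem 4.3 shows that the consistency theorem of Bartlett & Traskin (2007) has no counterpart for PRAdaBoost with trees of any fixed size. Meunier et al. (2022) and Frank & Niles-Weed (2023) showed that convex surrogates can be adversarially inconsistent. That obstruction is absent from Theorem 4.2(b), where the exact adversarial exponential risk has infimum zero and bounds the adversarial risk.

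Long & Servedio (2010) defeat convex boosters by label noise, using a small base class. Theorem 4.3 applies to base classes with which ordinary AdaBoost is universally consistent. Its diagonal boundary is a familiar hard case for trees (cf. Moshkovitz et al., 2021, Theorem 1). The new point is that noise and the relaxation together turn a small edge into a negative one.

Real-valued leaves and other convex losses, as used by Andriushchenko & Hein (2019), do not help. On the distributions of Theorems 4.2(b) and 4.3, the zero function minimizes their tree-wise objective over depth-$k$ ensembles (Lemma D.3).

## 5. Conclusion

Under the tree-wise relaxation, boosting needs depth $2d-2$ to fit all separable samples and depth $2d$ to be guaranteed a polynomial edge. No fixed depth tolerates label noise. These are worst-case statements, and they do not concern trees of unrestricted depth. We leave open the exact exponent in Theorem 3.1(b). The construction for Theorem 3.1(c) uses nearly touching cubes, and we do not know how the first threshold changes when the classes are far apart.

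## A. Proof of Theorem 3.1(a) and the Lower Bound in (b)

A box with $f$ facets defines a tree of depth $f$, with $f+1$ leaves, that predicts one label inside the box and the other outside. We may use closed boxes: moving their lower facets slightly outward matches the form of the tests and meets no additional cube of the sample.

**Part (a).** Let the heavier class have weight $\frac12+b$. If $b=\frac12$, a constant tree suffices. Otherwise, some example $i$ of the lighter class has $w_i\ge(\frac12-b)/n$. Predict $y_i$ on the box $\mathcal N_\epsilon(x_i)$ and $-y_i$ elsewhere. This tree certifies example $i$ and the whole heavier class. Its edge is at least $b+(\frac12-b)/n\ge\frac1{2n}$.

For the upper bound, place $n$ widely spaced points on a line, with alternating labels and uniform weights. Each leaf contains a run of consecutive points, so $\sum_i\mu_h(x_i,y_i)\le\sum_iy_ih(x_i)\le2^k$.

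**Lower bound in (b).** We use a sweep order, in the spirit of the translation orders of Guibas & Yao (1980). Number the examples so that $x_{i1}+x_{i2}$ is nondecreasing. Let $h_i$ predict $y_i$ on
$$B_i=(-\infty,x_{i1}+\epsilon]\times(-\infty,x_{i2}+\epsilon]\times\prod_{j\ge3}[x_{ij}-\epsilon,x_{ij}+\epsilon]$$
and $-y_i$ elsewhere. This box has $2d-2$ facets.

Suppose that $y_l\ne y_i$ and that $\mathcal N_\epsilon(x_l)$ meets $B_i$. Then $v=x_l-x_i$ has $v_1,v_2\le2\epsilon$ and $|v_j|\le2\epsilon$ for $j\ge3$. Separability forces $\min(v_1,v_2)<-2\epsilon$. Hence $v_1+v_2<0$ and $l<i$.

Let $\gamma$ be the largest edge among the trees $h_i$ and the two constants, and put $W_i=w_1+\dots+w_i$. Each class has weight at least $\frac12-\gamma$. Thus $h_i$ certifies weight at least $\frac12-\gamma-W_{i-1}+w_i$, and this is at most $\frac12+\gamma$. It follows that $W_i\le2W_{i-1}+2\gamma$, so $1=W_n\le2\gamma(2^n-1)$. ∎

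## B. Proof of the Upper Bound in Theorem 3.1(b)

Let $K=2^k$. By Eqn. (1), it suffices to treat trees with at most $K$ tests whose leaves are all unbounded.

Take $\epsilon=1$ and an integer $\rho>d$. For $x\in\mathbb Z^d$, put $y(x)=\pm1$ if $\sum_jx_j\equiv\pm\rho\pmod{4\rho}$, and $y(x)=0$ otherwise. Let $Z=\{x:y(x)\ne0\}$. Opposite labels are at distance at least $2\rho/d$, which can be made as large as desired. Give $x$ the weight $u(x)=\theta^{\|x\|_1}$, where
$$C=2(4\rho)^d,\qquad J=K+2KC,\qquad\theta^{4\rho d(J+1)}=\tfrac12,\quad 0<\theta<1.$$
Since $y(-x)=-y(x)$, we have $\sum_xu(x)y(x)=0$.

**Lemma B.1.** *If every lattice point of a possibly unbounded box $B$ has $\|x\|_1\ge r$, then $|\sum_{x\in B\cap\mathbb Z^d}u(x)y(x)|\le C\theta^r$.*

*Proof.* Fourier expansion modulo $4\rho$ gives $y(x)=\sum_\omega c_\omega\prod_j\omega^{x_j}$. Here $\omega$ ranges over the $4\rho$-th roots of unity other than $1$, and $\sum_\omega|c_\omega|\le2$.

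We have $|1-\omega|\ge2\sin\frac{\pi}{4\rho}\ge1/\rho$, so any sum of consecutive powers of $\omega$ has modulus at most $2\rho$. For an integer interval $I$, Abel summation on each side of zero gives
$$\Big|\sum_{t\in I}\theta^{|t|}\omega^t\Big|\le4\rho\,\theta^{\operatorname{dist}(0,I)}.$$
Multiply over the $d$ coordinates and sum over $\omega$. ∎

**Lemma B.2.** *Every tree $h$ as above satisfies $\sum_{x\in Z}u(x)\,\mu_h(x,y(x))\le0$.*

*Proof.* We always have $\mu_h(x,y(x))\le y(x)h(x)$, which settles the case where $h$ is constant on $\mathbb Z^d$. Otherwise, choose $z\in\mathbb Z^d$ with $h(z)\ne h(0)$ and $r=\|z\|_1$ minimal. At most $K$ leaves have label $-h(0)$. Applying Lemma B.1 to them, and using $\sum_xu(x)y(x)=0$, gives

$$\sum_xu(x)y(x)h(x)\le2KC\theta^r.\tag{3}$$

We now find many points that are classified correctly but not certified. Let $z'$ be a lattice neighbor of $z$ with smaller $L_1$ norm, so that $h(z')\ne h(z)$. Each of $z$ and $z'$ starts an axis-parallel ray inside its own leaf. Both rays meet the lattice sphere $\{x\in\mathbb Z^d:\|x-z\|_\infty=t\}$ for every integer $t\ge1$.

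Since $d\ge2$, this sphere is connected by unit lattice steps. It therefore contains neighbors $a,b$ with $h(a)\ne h(b)$. They lie on a common face, so $a_j=b_j=z_j+\sigma t$ for some $j$ and $\sigma=\pm1$.

Call $l\in\{1,\dots,J\}$ *good* if no test, with feature $i$ and threshold $\eta$, has $|\eta-z_i|\in[4\rho l,4\rho l+4\rho-1]$. At least $J-K=2KC$ values are good. For a good $l$, take $t=4\rho l$ and translate $a,b$ by $q\sigma e_j$ for $q=0,\dots,4\rho-1$. Neither point changes its leaf.

One translate $x$ of $a$ has $y(x)=h(a)$. It is classified correctly, but its cube contains the corresponding translate of $b$, so it is not certified. Moreover, $\|x\|_1\le r+4\rho d(J+1)$, so $u(x)\ge\theta^r/2$.

Different values of $l$ give different points, because their distances from $z$ differ. Each such point lowers the sum in Eqn. (3) by $2u(x)\ge\theta^r$ when $y(x)h(x)$ is replaced by $\mu_h(x,y(x))$. The total decrease is at least $2KC\theta^r$. ∎

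To finish, restrict to $Z\cap[-M,M]^d$ with $M\ge\rho$. The discarded weight is $O(\theta^M)$ and the retained weight is at least $\theta^\rho$. After normalization, every tree has edge $O(\theta^M)$, and each class has weight $1/2$ by symmetry. Take the largest $M$ with $(2M+1)^d\le n$, and pad the sample with repetitions of weight zero. ∎

## C. Proof of Theorem 3.1(c)

A finitely supported distribution is a *trap* for a class of trees if it has two properties:

- each label has probability $1/2$;
- every tree that certifies a support point of each label has strictly negative edge.

No tree of the class has positive edge on a trap. Theorem 3.1(c) thus follows from the next statement, after padding with examples of weight zero.

**Theorem C.1.** *For every $d\ge2$, there is a separated trap with $2^{O(d)}$ support points for trees of depth $2d-3$.*

For $d=2$, take $\epsilon=1$ and the uniform distribution on the positive points $(i,i)$ and the negative points $(i,(i+5)\bmod10)$, for $0\le i\le9$. The classes are at distance at least $5/2$. Each row and column contains one point of each label, so every stump has ordinary error $1/2$.

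A stump certifying both labels has differently labeled leaves and a threshold $\eta\in[0,9)$. It cuts the cubes of both points whose tested coordinate is $\lfloor\eta\rfloor$. One of these points is classified correctly, so the adversarial error exceeds $1/2$.

From now on, let $d\ge3$. We consider trees with at most $K=2^{2d}$ tests and at least three free directions in every leaf.

### C.1. The configuration

For $x\in\mathbb R^d$, let $m_1\ge m_2\ge\cdots$ be the sorted values $|x_j|$, with $m_4=0$ if $d=3$. The *rank* of a coordinate is its position in this order, with ties broken arbitrarily. The *lag* of coordinate $j$ is $\min\{3,(m_1-|x_j|)/6\}$.

The *pattern* of $x$ is the word $g_1g_2g_3g_4$, where $g_i=\min\{3,(m_1-m_i)/6\}$. Its *height* is
$$\Phi(x)=m_1-2(g_2+g_3).$$

Let $V$ be the set of $x\in\mathbb Z^d$ whose lags are all integers and which satisfy
$$g_2\le2,\qquad m_1\ge20,\qquad\Phi(x)\le50.$$
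Then $V\subset[-60,60]^d$. Label $x\in V$ by
$$y(x)=(-1)^{g_2+g_3+\min(g_4,2)},$$
with one exception: the pattern $0113$ has label $-1$. Call $x$ *low* if $m_1\le30$.

A *contact* is a pair $x,x'\in V$ of opposite labels such that, for every $j$,
$$|x_j-x'_j|\le1,\qquad\text{or}\qquad|x_j-x'_j|=3\ \text{ and }\ x_jx'_j>0.$$
Let $E$ be the set of contacts. It is nonempty by Lemma C.6 below. Set
$$R=K(|E|+1)+1,\qquad\delta=\frac1{8R},\qquad\epsilon=\frac{3-\delta}2,\qquad s_r=2\delta r\quad(1\le r\le R).$$

*Layer* $r$ consists of the points $x^r=x+s_r\operatorname{sgn}(x)$ for $x\in V$, labeled $y(x)$. Here $\operatorname{sgn}$ acts coordinatewise and $\operatorname{sgn}(0)=0$. Give $x^r$ probability $\deg(x)/(2R|E|)$, where $\deg(x)$ is the number of contacts containing $x$. Each label then has probability $1/2$, and the support has size $2^{O(d)}$. Since $s_r\le1/4$ and $\epsilon>5/4$,

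$$\|z-x\|_\infty\le1\quad\Longrightarrow\quad z\in\mathcal N_\epsilon(x^r)\ \text{ for every }r.\tag{4}$$

**Lemma C.2.** *Oppositely labeled points, in the same or different layers, are at distance at least $3>2\epsilon$.*

*Proof.* The points $x$ and $x^r$ have the same pattern: all nonzero absolute values increase by $s_r$, and zeros keep lag $3$. Opposite labels therefore give different integer patterns. Each $m_i$ is $1$-Lipschitz in $L_\infty$, so each $g_i$ is $\frac13$-Lipschitz. ∎

Fix a tree $h$. Call layer $r$ *special* if some threshold $\eta$ of $h$ has $|\eta|$ within $\delta/2$ of $\mathbb Z+\frac12+s_r$, and *ordinary* otherwise. The values $s_r$ lie in $(0,1/4]$ and are $2\delta$ apart, so at most $K$ layers are special.

**Lemma C.3.** *In an ordinary layer, $h$ does not certify both ends of any contact.*

*Proof.* For a contact $x,x'$, choose $a\in\mathcal N_\epsilon(x^r)$ and $b\in\mathcal N_\epsilon(x'^r)$ as follows. If $|x_j-x'_j|\le1$, put $a_j=b_j=x_j$. Otherwise, take the facing endpoints of the two coordinate intervals. These endpoints are $\delta$ apart, and the absolute value of their midpoint lies in $\mathbb Z+\frac12+s_r$. No test separates $a$ from $b$, so $h(a)=h(b)$. ∎

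### C.2. Moves that flip the label

To *give a coordinate lag* $\ell$ means to set its absolute value to $m_1-6\ell$, where $m_1$ is the maximum before the move. The sign is arbitrary. We allow $\ell=-1$, which raises the maximum by $6$. Table 2 lists two kinds of moves for all 19 patterns.

- A *single move* on a coordinate of rank $i\le3$ gives it lag $g_i-1$. On a coordinate of rank at least $4$, it gives lag $g_4-1$, or lag $1$ where marked †. A dash means that no single move is provided, and we call such a coordinate *reserved*.
- If two coordinates are reserved, the *pair move* gives them the two stated lags, in either order.

*Table 2. Patterns resulting from the moves.*

| Pattern | Label | Rank 1 | Rank 2 | Rank 3 | Rank ≥ 4 | Pair move |
|---|---|---|---|---|---|---|
| 0000 | + | 0111 | 0111 | 0111 | 0111 | |
| 0001 | − | 0112 | 0112 | 0112 | 0000 | |
| 0002 | + | 0113 | 0113 | 0113 | 0001 | |
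| 0003 | + | 0113 | 0113 | 0113 | 0001† | |
| 0011 | + | 0122 | 0122 | 0001 | 0001 | |
| 0012 | − | – | – | 0002 | 0011 | (−1, 1): 0223 |
| 0013 | − | – | – | 0003 | 0011† | (−1, 1): 0223 |
| 0022 | + | – | – | 0012 | 0012 | (0, 1): 0122 |
| 0023 | + | – | – | 0013 | 0012† | (0, 1): 0123 |
| 0033 | − | – | – | 0023 | 0023 | (0, 1): 0133 |
| 0111 | − | – | 0011 | 0011 | 0011 | |
| 0112 | + | – | 0012 | 0012 | 0111 | |
| 0113 | − | 0223 | – | – | 0112 | (0, 2): 0023 |
| 0122 | − | – | 0022 | 0112 | 0112 | |
| 0123 | − | – | 0023 | – | 0112† | (0, 3): 0133 |
| 0133 | + | – | – | 0123 | 0123 | (0, 2): 0233 |
| 0222 | + | – | 0122 | 0122 | 0122 | |
| 0223 | + | – | 0123 | 0123 | 0122† | |
| 0233 | − | – | 0133 | 0223 | 0223 | |

To compute an entry, substitute the new lags and sort. If a lag is $-1$, add $1$ to all lags and truncate at $3$. Every new lag is at most $g_4$, so unmoved coordinates beyond rank four do not affect the result. The table shows the following.

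- **(P1)** Every move flips the label, keeps all lags integral and $g_2\le2$, and produces a pattern other than $0033$.
- **(P2)** Either $m_1$ is unchanged and $g_2+g_3$ falls by at most $1$, or $m_1$ rises by $6$ and $g_2+g_3$ rises by at least $2$. In both cases, $\Phi$ rises by at most $2$.
- **(P3)** At most two coordinates are reserved. A single move increases the absolute value of the moved coordinate. In a pair move, the smaller new lag is at most both old lags.

**Lemma C.4.** *Suppose that $x\in V$ is not low and that $h$ certifies it in some layer. Then some $x'\in V$ of the opposite label is certified in no layer, has $\Phi(x')\le\Phi(x)$, and has a pattern other than $0033$.*

*Proof.* Let $c=x-\operatorname{sgn}(x)$, and let $B$ be the leaf containing $c$. By Eqn. (4), $B$ has label $y(x)$. Define
$$x^\circ_j=\operatorname{sgn}(x_j)\max\{|x_j|-2,0\}.$$
Then $x^\circ$ has the same lags as $x$, its height is $\Phi(x)-2$, and $\|x^\circ-c\|_\infty\le1$. We apply one move to $x^\circ$ to obtain a point $x'$ within distance $1$ of $B$.

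If $\sigma e_j$ is free for $B$ and $t\ge|x^\circ_j|$, then $t+1\ge|c_j|$. So the $j$-th side of $B$ contains $\sigma(t+1)$, which is within $1$ of $\sigma t$. We may therefore raise the absolute value of this coordinate to any such $t$, using the sign $\sigma$. If both $e_j$ and $-e_j$ are free, the coordinate may take any value.

If some free direction belongs to an unreserved coordinate, apply its single move. Otherwise, three free directions belong to at most two reserved coordinates. There are then exactly two, one free in both directions and the other free in at least one. Apply the pair move, giving the smaller lag to the latter coordinate.

In either case, (P3) shows that $x'$ is within distance $1$ of a point of $B$. By (P1) and (P2), $x'$ belongs to $V$ and has the required label, height and pattern. By Eqn. (4), its cube meets $B$ in every layer. ∎

**Lemma C.5.** *If $x\in V$ has $m_1\ge24$ and a pattern other than $0033$, then it has a contact $x'$ with $\Phi(x')\le\Phi(x)-1$.*

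*Proof.* Choose the coordinate of

- rank 1 if $g_3=0$ or the pattern is $0113$;
- rank 3 if $g_2=0<g_3$;
- rank 2 otherwise.

Its lag is at most $2$. Increase its absolute value by $6$, keeping its sign. This is a single move from Table 2, except that it takes $0133$ to $0033$. In every case, it flips the label and raises $\Phi$ by at most $2$.

Now reduce by $3$ every absolute value exceeding $3$, keeping the signs. The other coordinates have lag $3$ before and after, since $m_1\ge24$. So this step changes no lag and lowers $\Phi$ by $3$. The resulting point lies in $V$ and forms a contact with $x$. ∎

### C.3. A connected set of hubs

A *hub* is an integer point in which two coordinates have absolute values $(48,48)$ or $(51,45)$, and all others lie in $[-30,30]$. All hubs belong to $V$. Those of the first kind have pattern $0033$ and label $-1$. Those of the second kind have pattern $0133$ and label $+1$.

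**Lemma C.6.** *All hubs lie in one connected component of the graph $(V,E)$.*

*Proof.* The *base* of a hub is the pair of directions of its two large coordinates. Two hubs of different kinds with the same base form a contact whenever their remaining coordinates differ by at most $1$. So all hubs with a given base are connected.

For directions $u,v,w$ on three different axes, the points with coefficients
$$(48,48,30),\quad(45,45,33),\quad(42,42,36),\quad(39,39,39)$$
along $u,v,w$ belong to $V$ and have patterns $0033,0023,0013,0003$. They form a path of contacts. Its last point is symmetric in $u,v,w$, so the bases $\{u,v\}$ and $\{u,w\}$ are connected.

Since $d\ge3$, two such steps also connect $\{u,v\}$ to $\{u,-v\}$. Hence any two bases sharing a direction are connected, and therefore all bases are. ∎

**Lemma C.7.** *If $h$ certifies a low point $x$ in some layer, then some hub of the opposite label is certified in no layer.*

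*Proof.* The leaf containing $x$ has label $y(x)$ and has free directions on two different axes. Move $x$ along them until these two coordinates have absolute values $(48,48)$ or $(51,45)$, whichever gives the label $-y(x)$. The resulting hub lies in the same leaf, and Eqn. (4) applies. ∎

### C.4. Proof of Theorem C.1

Suppose that $h$ certifies a point of each label. We claim that every ordinary layer contains a contact with neither end certified.

Assume that this fails in an ordinary layer $r$. By Lemma C.3, every contact then has exactly one certified end in layer $r$.

Fix a label $y$, and take $x\in V$ of label $y$ that is certified in some layer and has minimum height among such points. Suppose that $x$ is not low. Lemma C.4 gives a point $x'$ of label $-y$ that is uncertified in layer $r$. Its construction gives $m_1(x')\ge29$, so Lemma C.5 provides a contact $x''$ of $x'$ with $\Phi(x'')<\Phi(x)$. This point has label $y$ and is certified in layer $r$, contradicting minimality.

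Hence $x$ is low, and by Lemma C.7 a hub of label $-y$ is uncertified in layer $r$. This holds for both values of $y$. But in a connected bipartite graph where every contact has exactly one certified end, the uncertified vertices form one side of the bipartition. This contradicts Lemma C.6 and proves the claim.

Finally, by the choice of probabilities, the edge of $h$ equals
$$\frac1{4R|E|}\sum_{r=1}^R\ \sum_{\{x,x'\}\in E}\big[\mu_h(x^r,y(x))+\mu_h(x'^r,y(x'))\big].$$
A special layer contributes at most $2|E|$ to the double sum. By the claim and Lemma C.3, an ordinary layer contributes at most $-2$. The double sum is therefore at most $2K|E|-2(R-K)<0$. Together with Lemma C.2, this shows that the distribution is a separated trap. ∎

## D. Proofs for Section 4

**Lemma D.1.** *Suppose that every tree in the base class has edge at most $\gamma$, where $\gamma\ge0$, under some $w$ with $\max_iw_i\le1/2$. Then $L_T<1/n$ implies $2\gamma T\ln(2n)>\ln2$.*

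*Proof.* Let $A=\ln(2n)$. We first obtain a combination of at most $T$ trees, with coefficients in $[0,A]$, whose objective is below $1/n$.

If no $\alpha_t$ exceeds $A$, use the run itself. Otherwise, stop at the first $t$ with $\alpha_t>A$ and replace $\alpha_t$ by $A$. The weighted error $p$ of $h_t$ satisfies $p<e^{-2A}$. Since $L_{t-1}\le1$, the new objective is at most $(1-p)e^{-A}+pe^A<2e^{-A}=1/n$.

Let $M_i=\sum_t\alpha_t\mu_{h_t}(x_i,y_i)$ for this combination. Then $\sum_iw_iM_i\le2\gamma TA$, and Jensen's inequality gives
$$1>\sum_ie^{-M_i}\ge2\sum_iw_ie^{-M_i}\ge2e^{-2\gamma TA}.\qquad∎$$

**Proof of Theorem 4.1.** Part (a) follows from Eqn. (2) and Appendix A. For part (b), apply Lemma D.1 to the weighted samples of Appendices B and C. Their classes are balanced, so no weight exceeds $1/2$. ∎

**Lemma D.2.** *PRAdaBoost stalls on every trap $\mathcal D$ for its base class.*

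*Proof.* Unless a tree certifies exactly one whole class of the support, its edge under $\mathcal D$ is negative. The support has finitely many subsets, so all these edges remain negative throughout some neighborhood $U$ of $\mathcal D$ in the probability simplex.

Let $\hat{\mathcal D}$ be the empirical distribution, and let $\bar{\mathcal D}$ be obtained from it by rescaling each class to mass $1/2$. By Hoeffding's inequality, both lie in $U$ with probability $1-e^{-\Omega(n)}$.

On this event, any tree accepted under $\hat{\mathcal D}$ certifies exactly one class. Rounds with $\alpha_t=0$ change nothing. The first round with $\alpha_t>0$ equalizes the certified and uncertified weight, and so changes the weights to $\bar{\mathcal D}$. Under $\bar{\mathcal D}$, no tree has positive edge, so all later coefficients vanish.

The output is therefore either a constant or a single tree certifying exactly one class. Both have adversarial risk $1/2$. ∎

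**Proof of Theorem 4.2.** Part (b) follows from Theorem C.1 and Lemma D.2.

For part (a), choose $\tau>0$ such that the classes are at distance greater than $2\epsilon+4\tau$. Round the support to a finite grid, moving each point by at most $\tau$. This gives $N$ labeled points, which are separable at radius $\epsilon+\tau$.

A tree certifying a rounded point at radius $\epsilon+\tau$ certifies the original point at radius $\epsilon$. By Appendix A, every round therefore has $\gamma_t\ge2^{-N-1}$, independently of $n$. By Eqn. (2), the empirical frequency of the event
$$\sum_t\alpha_t\mu_{h_t}(x,y)\le0\tag{5}$$
is at most $L_T$ and tends to zero.

Each $\mu_h$ is a Boolean function of $y$ and of at most $2^{k+1}$ tests $x_j\le\eta\pm\epsilon$. These functions thus form a class of finite VC dimension. Thresholded linear combinations of $T$ functions from a fixed VC class have VC dimension $O(T\log T)$ (Freund & Schapire, 1997, Theorem 8).

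Since $T=\lceil n^a\rceil$ with $a<1$, the VC inequality shows that the $\mathcal D$-probability of event (5) tends to zero in probability. Outside this event, the ensemble is correct on all of $\mathcal N_\epsilon(x)$. ∎

**Proof of Theorem 4.3.** Let $K=2^k$ and choose an integer $R>2K/\nu$. Put $\delta=1/(8R)$, $s_r=2\delta r$, $\epsilon=(1-\delta)/2$ and $v=e_1+e_2$. Draw $x$ uniformly from the $2R$ points
$$p_r=s_r(e_1-e_2),\qquad q_r=p_r+v\qquad(1\le r\le R).$$
Label $p_r$ positive and $q_r$ negative, and then flip the label with probability $\nu$. The hyperplane $x_1+x_2=1$ strictly separates the cubes of the points $p_r$ from those of the points $q_r$. The corresponding halfspace has adversarial risk $\nu$. By Lemma D.2, it remains to show that this balanced distribution is a trap.

Every cube $\mathcal N_\epsilon(p_r)$ contains $0$, and every cube $\mathcal N_\epsilon(q_r)$ contains $v$. So a tree $h$ certifying both labels has $h(0)\ne h(v)$.

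Suppose that $h$ is constant on each of $\mathcal N_\epsilon(p_r)$ and $\mathcal N_\epsilon(q_r)$. Then some test separates $p_r+\epsilon v$ from $q_r-\epsilon v$. Its threshold is within $\delta/2$ of $\frac12+s_r$ on feature 1, or of $\frac12-s_r$ on feature 2. This can happen for at most $K$ indices $r$.

For every other index, at most one of the four labeled points is certified. The certified mass is therefore at most $K/R+(1-\nu)/2<1/2$. ∎

**Lemma D.3.** *Let $\mathcal D$ be a trap for depth-$k$ trees, and let $f_1,\dots,f_T$ be depth-$k$ trees with real leaf values. For every convex nonincreasing loss $\ell$,*
$$\mathbb E_{\mathcal D}\ \ell\Big(\sum_t\min_{z\in\mathcal N_\epsilon(x)}y\,f_t(z)\Big)\ge\ell(0).$$

*Proof.* Let $f$ take the values $a_0<\dots<a_q$. Let $h_l$ equal $1$ where $f\ge a_l$ and $-1$ elsewhere. Each $h_l$ is a depth-$k$ tree, and
$$f=\frac{a_0+a_q}2+\sum_{l=1}^q\frac{a_l-a_{l-1}}2\,h_l.$$
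Every $h_l$ is a nondecreasing function of $f$. A point minimizing $yf$ over a cube therefore minimizes all the functions $yh_l$ at once.

Hence $\min_zyf(z)$ is a multiple of $y$ plus a nonnegative combination of the margins $\mu_{h_l}(x,y)$. Its mean under $\mathcal D$ is at most zero. Sum over the trees and apply Jensen's inequality. ∎
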